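# Local random deviations reach individual stability in marriage games in expected polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching markets without a clearinghouse are usually modelled by letting randomly chosen blocking pairs form, and this process can take exponential time to stabilize. Aziz (2012) studied individual stability, under which a player can only move to an unmatched partner who accepts him, and asked whether such deviations can cycle in marriage games. They can. We prove that random deviations nevertheless reach an individually stable matching in expected polynomial time, in every marriage game and from every initial matching. Ties, incomplete lists and capacities are allowed. The result covers random better response, random best response, and a general class of local rules with polynomially bounded weights. If one drops two-sidedness, the consent of the new partner, or the locality of the rule, the expected time can be exponential even when convergence is almost sure.

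## 1 Introduction

A stability concept is a convincing prediction for a decentralized market only if the agents can reach a stable outcome by themselves in reasonable time. For core stability in the marriage problem [9], the known answer is negative. Satisfying random blocking pairs leads to a core stable matching with probability one [12], but the expected number of steps can be exponential [1].

Aziz [3] studied marriage and roommate games under stability concepts in which one player deviates at a time. A *Nash deviation* takes a player to an unmatched partner, or to being alone, whenever this makes him better off. An *individually stable (IS) deviation* also needs the consent of the new partner. One of Aziz's motivations was that such concepts might escape the negative results of matching theory. He showed that a central algorithm finds an IS matching of any marriage game in quadratic time. He left open whether IS deviations can cycle, and suggested studying hospitals/residents markets.

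In this paper, we show that uncoordinated players find an IS matching quickly, although their deviations can cycle.

> **Main result.** In every marriage game with $n$ players, and from every initial matching, random better response and random best response IS dynamics stop after $O(n^9)$ deviations in expectation.

Theorem 4 gives a polynomial bound for every *local* rule with polynomially bounded weights. Roughly, a rule is local if each side of the market attends only to its own deviations. The theorem allows capacities on both sides, so it covers hospitals/residents and many-to-many markets. The final matching is IS but need not be core stable.

The reason for convergence is that neither side can keep deviating for long on its own. A long run therefore requires the men and the women to stay in step. We show that a deviation by one side rarely affects what the other side does next, so the sides have almost no means of staying in step. Random fluctuations would then give one side a larger lead than it can sustain. Lemma 1 makes this precise for general processes with two kinds of moves.

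Three examples mark the limits of the result. The expected time can be exponential for IS deviations in roommate games, for Nash deviations in marriage games, and for IS deviations in marriage games under an arbitrarily small non-local bias. All three processes converge with probability one.

## 2 Related literature

Knuth [11] showed that blocking pair dynamics can cycle, and Roth and Vande Vate [12] showed that their random version converges. Ackermann et al. [1] proved exponential lower bounds for random better and best responses. Rudov [13] obtained exponential lower bounds even for small perturbations of a unique stable matching. The polynomial bounds in [1, 10, 13] require restrictions on the preferences. Blum, Roth and Rothblum [4] studied vacancy chains in which only one side makes offers, so that the other side keeps improving. In our setting vacancies travel on both sides, and this monotonicity is lost.

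Individual stability is a standard concept for hedonic games [5]. Brandt, Bullinger and Wilczynski [6] studied IS dynamics in several other classes of hedonic games and obtained running time bounds from potential functions. Aziz [3] showed that contractual deviations, which need the consent of the abandoned partner, converge from the empty matching in $O(n^2)$ steps. We know of no earlier subexponential bound for random IS dynamics in general marriage games.

Two earlier ideas are close to ours. Ackermann and Röglin [2] analysed player-specific congestion games on a circle through two kinds of tokens whose distance performs a random walk. Proposition 1 is a matching analogue of their example. In a general marriage game there is no such distance to follow.

The second idea comes from ergodic theory. A fixed vector of a proper convex combination of commuting Markov operators is fixed by each of them; see Foguel and Weiss [8] and Falkowitz [7]. Lemma 1 is a quantitative counterpart for operators that fail to commute at rarely visited states. Its proof also uses the likelihood-ratio argument behind the Cramér–Rao inequality. No result from these works is assumed.

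## 3 Preliminaries

**Roommate and marriage games.** In a *roommate game*, each of $n$ players $i$ has a weakly ordered list of $\ell_i$ *acceptable* players. Each of them is at least as good for $i$ as being alone. The remaining players are equally bad, and worse than being alone. Preferences are *mutual* if acceptability is symmetric. In a *marriage game*, the players are divided into men (side 1) and women (side 2), and lists and matchings only connect opposite sides. A matching may contain unacceptable pairs.

**Stability concepts.** In a *Nash deviation* $(i,j)$, player $i$ leaves his partner, if any, joins a single player $j$, and becomes strictly better off. We write $j=i$ if he becomes single instead. The deviation is an *IS deviation* if $j=i$ or $j$ finds $i$ acceptable. A matching is *Nash stable (NS)* if it admits no Nash deviation, and *IS* if it admits no IS deviation.

**Capacities.** In a marriage game *with capacities*, player $i$ has $q_i$ seats, where $1\le q_i\le n$. A matching is a set of man–woman pairs in which each $i$ occurs at most $q_i$ times. An empty seat is as good as being alone. A player's *worst seat* is the one whose content he likes least. Ties are broken by a fixed order in which an empty seat counts as worst.

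In an IS deviation $(i,j)$, player $i$ replaces the content of his worst seat by something strictly better. He either empties it ($j=i$), or gives it to a new partner $j$ who has an empty seat and finds him acceptable. For unit capacities this is the previous definition. Put
$$Q=\sum_i q_i,\qquad H=\sum_i q_i(\ell_i+1).$$
For unit capacities, $Q=n$ and $H\le n^2$. In general, $Q\le n^2$ and $H\le n^3$.

**Random dynamics.** Let $L_c(\pi)$ be the set of IS deviations $(i,j)$ available in the matching $\pi$ to players $i$ of side $c$. A *local rule* with *weight bound* $\Lambda\in\mathbb N$ specifies two things for each side $c$.

- **(R1) Selection.** A map $\sigma_c$ assigns to each set $L$ of ordered pairs a subset $\sigma_c(L)$, which is nonempty if $L$ is. Discarding unselected pairs has no effect: if $\sigma_c(L)\subseteq L'\subseteq L$, then $\sigma_c(L')=\sigma_c(L)$. The deviations in $\sigma_c(L_c(\pi))$ are *active*.
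- **(R2) Weights.** The active deviations of side $c$ have positive weights. These depend only on the set of active deviations of side $c$ and on the current partners of the players who can make them. Each such player has total weight at least $1$, and the side has total weight at most $\Lambda$.

In each step, an active deviation of either side is drawn with probability proportional to its weight and is performed. The process stops exactly when the matching is IS. The following rules are local.

- *Uniform.* Every deviation is active and has weight $1$. We can take $\Lambda=n^2$.
- *Better response.* Every deviation is active, and each player splits weight $1$ equally among his deviations. Here $\Lambda=n$.
- *Best response.* The same, but only each player's best deviations are active. Here $\Lambda=n$.
- *Vacancy offers.* Among a side's deviations $(i,j)$ with the same $j$, only the one whose $i$ is best for $j$ is active, with ties broken in a fixed order. It has weight $1$. Here $\Lambda=n$.

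We call the first three the *standard rules*. They are also defined for Nash deviations and for roommate games. Other local rules let the weights reflect how often two players meet, or how much the deviator gains.

## 4 Negative results

We begin with Aziz's question.

**Proposition 1.** *IS deviations can cycle in marriage games, even with strict lists of length two and starting from the empty matching. From suitable initial matchings of such games, each standard rule needs $\Omega(n^2)$ deviations in expectation.*

*Proof.* Let $k\ge2$. Take players $p_0,\dots,p_{2k-1}$, with indices modulo $2k$, where the even-numbered players are men. The list of $p_j$ is $p_{j-1}\succ p_{j+1}$, and both are better than being alone. Consider the matchings that consist of $k-1$ pairs of neighbours. Each is reachable from the empty matching and leaves one man and one woman single.

Suppose $p_j$ is single. If $p_{j-1}$ is matched, then he has his first choice. If $p_{j+1}$ is matched, then he can deviate to $p_j$, which makes $p_{j+2}$ single. So every deviation either advances a vacancy by two places or pairs the two singles. The latter requires them to be adjacent, and yields an IS matching.

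Let $g\in\{0,\dots,k-1\}$ count the pairs on the increasing arc from the single man to the single woman. If $g>0$, a woman can decrease $g$ by one. If $g<k-1$, a man can increase it by one. These two moves can alternate forever, so the deviations cycle.

For $0<g<k-1$ there are no other deviations, and each standard rule chooses the two with equal probability. This simple random walk needs $g(k-1-g)$ expected steps to reach $0$ or $k-1$. Now take $g=\lfloor (k-1)/2\rfloor$. ∎

The next two proofs use the gambler's ruin estimate in the following form. Let $\kappa>1$ and let $h$ be a positive integer. Suppose an integer quantity $Y$ starts at or below $0$ and changes by at most one per deviation, and the process cannot stop before $Y=h$. Suppose also that, whenever $0<Y<h$, a decrease is at least $\kappa$ times as likely as an increase. Then $\kappa^Y$ is a supermartingale in this range. Hence each step from $0$ to $1$ leads to $h$ before returning to $0$ with probability at most $\kappa^{1-h}$. The expected number of deviations is therefore at least $\kappa^{h-1}$.

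We first show that locality cannot be replaced by near-uniformity, the condition that Rudov [13] imposes on blocking pair dynamics.

**Theorem 1.** *For every $\kappa>1$, there are marriage games, initial matchings and random IS dynamics that converge with probability one but need $\kappa^{\Omega(n)}$ deviations in expectation, although no available deviation is ever more than $\kappa$ times as likely as another.*

*Proof.* Use the game of Proposition 1 with $k=2h+1$, start with $g=h$, and put $Y=|g-h|$. Give weight $\kappa$ to a deviation that decreases $Y$, and weight $1$ to every other deviation. The two singles are eventually paired with probability one. The estimate above gives at least $\kappa^{h-1}$ expected deviations, where $n=4h+2$. ∎

Consent is needed as well.

**Theorem 2.** *There are marriage games in which Nash dynamics under each standard rule converge with probability one from every matching, but need $2^{\Omega(n)}$ deviations in expectation from the empty matching.*

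*Proof.* Take men $m_1,\dots,m_k$ and women $w_1,\dots,w_k$, where $k=5h$. Man $m_i$ lists all women in a strict order with $w_i$ last. Woman $w_i$ lists only $m_i$. Every listed partner is better than being alone. Let $K$ count the pairs $\{m_i,w_i\}$ in the current matching.

From any matching, the women with unacceptable partners can become single, after which each single $w_i$ can join $m_i$. So the matching with $K=k$ is always reachable, and it is the only NS matching. This gives convergence with probability one.

A deviation changes $K$ by at most one. Let $s\le k-K$ be the number of singles on each side. At most $2s$ deviations increase $K$, since each single is the target of at most one such deviation. If $s\ge1$, each of the $K$ men $m_i$ who are matched to $w_i$ has a deviation, and all his deviations decrease $K$. Under each standard rule, a decrease is then at least $K/(2s)$ times as likely as an increase. This ratio is at least $2$ when $K\ge4h$. Apply the estimate to $Y=K-4h$. ∎

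Finally, two-sidedness matters even when a stable matching is sure to be reached.

**Theorem 3.** *There are roommate games with strict lists and mutual preferences, and initial matchings, from which IS dynamics under each standard rule converge with probability one but need $2^{\Omega(n)}$ deviations in expectation.*

*Proof.* Let $k\ge 2$. The players are $u_0,\dots,u_k$ and $v_1,\dots,v_k$. Their lists are as follows, with every listed partner better than being alone:
$$
\begin{aligned}
u_0&:\ u_1\succ\dots\succ u_{k-1}\succ v_1,\\
u_i&:\ v_i\succ v_{i+1}\succ u_0 &&(1\le i<k),\\
u_k&:\ v_k,\\
v_i&:\ u_{i-1}\succ u_i &&(1\le i\le k).
\end{aligned}
$$
We define two families of matchings, in which $t$ ranges over $1,\dots,k$.

- For $0\le j\le k$, the matching $\alpha_j$ has the pairs $\{u_{t-1},v_t\}$ for $t\le j$ and $\{u_t,v_t\}$ for $t>j$. Only $u_j$ is single.
- For $1\le i\le j<k$, the matching $\beta_{i,j}$ has the pair $\{u_0,u_j\}$, the pairs $\{u_{t-1},v_t\}$ for $i<t\le j$, and the pairs $\{u_t,v_t\}$ for $t<i$ and for $t>j$. Only $v_i$ is single.

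In these matchings, every deviation is a move to the single player by someone on his list. Checking these lists gives all transitions:

- From $\alpha_0$, only $v_1$ can move, giving $\alpha_1$.
- From $\alpha_j$ with $1\le j<k$, either $v_{j+1}$ moves, giving $\alpha_{j+1}$, or $u_0$ moves, giving $\beta_{1,j}$. Each has probability $1/2$.
- From $\beta_{i,j}$, only $u_i$ can move, giving $\beta_{i+1,j}$ if $i<j$ and $\alpha_0$ if $i=j$.
- The matching $\alpha_k$ is IS.

Start at $\alpha_0$. Each departure from $\alpha_0$ reaches $\alpha_k$ with probability $2^{1-k}$ and otherwise returns to $\alpha_0$. The expected number of departures is $2^{k-1}$, where $n=2k+1$. ∎

## 5 Positive results

We now prove the main theorem.

**Theorem 4.** *For every marriage game, with or without capacities, every local rule with weight bound $\Lambda$, and every initial matching, the expected number of deviations until an IS matching is reached is at most $144\,\Lambda^2QH^3$.*

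The probabilistic part of the proof does not refer to matchings. A *two-sided process* has as its state space a family $\Omega$ of subsets of a finite set. For each side $c\in\{1,2\}$ and state $x$, it has weights $r_c(x,d)\ge0$, indexed by nonempty subsets $d$. We write $x\oplus d$ for the symmetric difference, and require $x\oplus d\in\Omega$ whenever $r_c(x,d)>0$.

A *move* $(c,d)$ is drawn with probability proportional to its weight and takes $x$ to $x\oplus d$. A state is *terminal* if all its weights vanish. The move is *interfering* if it changes the weights of the other side, that is, if
$$r_{3-c}(x\oplus d,\cdot)\ne r_{3-c}(x,\cdot).$$

**Lemma 1.** *Let $\Lambda$ and $H$ be positive integers, and consider a two-sided process with the following properties.*

1. *In every non-terminal state, the total weight is at least $1$, and the total weight of each side is at most $\Lambda$.*
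2. *For each side $c$, some function $\Phi_c:\Omega\to[-H/2,H/2]$ increases by at least $1$ in every move of side $c$.*

*If the expected number of interfering moves from a given initial state is at most $I$, then the expected number of all moves is at most $16\Lambda H^2(1+2HI)$.*

Note that the moves of one side may decrease the other side's function by any amount.

*Proof.* We insert idle steps, which does not change the distribution of the sequence of moves. Let $(X_t)$ be the Markov chain that makes the move $(c,d)$ with probability $p_c(x,d)=r_c(x,d)/(4\Lambda)$ and otherwise stays put. Its transition matrix is $P=\mathrm{Id}+A_1+A_2$, where
$$A_cf(x)=\sum_d p_c(x,d)\bigl(f(x\oplus d)-f(x)\bigr).$$
Let $a_c(x)=\sum_d p_c(x,d)$. Let $b(x)$ be the probability that the step from $x$ is an interfering move, and let $\chi$ be the indicator of the non-terminal states. The hypotheses give
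$$a_c\le\tfrac14,\qquad a_c\le A_c\Phi_c,\qquad \chi\le4\Lambda(a_1+a_2),\qquad \sum_{t\ge0}\mathbb E\,b(X_t)\le I.\tag{1}$$
Inequalities between functions are meant pointwise.

*Step 1: the two sides almost commute.* Let $|f|\le H/2$, and extend $f$ by zero outside $\Omega$. Summing over those $d$ with $p_1(x,d)>0$ and over all $e$, we have
$$
\begin{aligned}
A_1A_2f(x)={}&\sum_{d,e}p_1(x,d)\,p_2(x,e)\bigl[f(x\oplus d\oplus e)-f(x\oplus d)-f(x\oplus e)+f(x)\bigr]\\
&+\sum_{d,e}p_1(x,d)\bigl[p_2(x\oplus d,e)-p_2(x,e)\bigr]\bigl[f(x\oplus d\oplus e)-f(x\oplus d)\bigr].
\end{aligned}
$$
The first sum also occurs in the corresponding expansion of $A_2A_1f(x)$. Only interfering moves $(1,d)$ contribute to the second sum. Each contributes at most $p_1(x,d)H/2$ in absolute value, because $\sum_e|p_2(x\oplus d,e)-p_2(x,e)|\le1/2$. The same holds with the sides exchanged. Therefore
$$|(A_1A_2-A_2A_1)f|\le\tfrac H2\,b.\tag{2}$$

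*Step 2: shifting a move to a random earlier time.* Fix a side $c$, abbreviate $A=A_c$, $a=a_c$ and $\Phi=\Phi_c$, and put $k=8\Lambda H^2$. For $0\le i<k$, telescoping gives
$$P^{k-1}A-P^iAP^{k-1-i}=\sum_{j=i}^{k-2}P^j(PA-AP)P^{k-2-j}.$$
Here $PA-AP=\pm(A_1A_2-A_2A_1)$ and $|P^{k-2-j}\Phi|\le H/2$. Apply the identity to $\Phi$, use (2), and average over $i$. This yields
$$P^{k-1}a\le P^{k-1}A\Phi\le\frac1k\sum_{i=0}^{k-1}P^iAP^{k-1-i}\Phi+\frac H2\sum_{j=0}^{k-1}P^jb.\tag{3}$$

*Step 3: an extra move at a random time is hard to detect.* The matrix entry $A(x,y)$ vanishes whenever $P(x,y)$ does. Where $P(x,y)>0$, let $\xi(x,y)=A(x,y)/P(x,y)$. Put $S=\sum_{i=0}^{k-1}\xi(X_i,X_{i+1})$. By the Markov property,
$$\sum_{i=0}^{k-1}P^iAP^{k-1-i}\Phi(x)=\mathbb E_x\bigl[S\,\Phi(X_k)\bigr],$$
where $\mathbb E_x$ refers to the chain started at $x$.

The rows of $A$ sum to zero, so the terms of $S$ are martingale differences. For $y\ne x$ we have $0\le A(x,y)\le P(x,y)$, while $A(x,x)=-a(x)$ and $P(x,x)\ge1/2$. Hence
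$$\sum_yP(x,y)\,\xi(x,y)^2\le a(x)+2a(x)^2\le2a(x).$$
It follows that $\mathbb E_xS^2\le2V(x)$, where $V=\sum_{j=0}^{k-1}P^ja$. The function $V$ vanishes at terminal states. So the Cauchy–Schwarz and arithmetic–geometric mean inequalities give
$$\mathbb E_x\bigl[S\,\Phi(X_k)\bigr]\le\frac H2\sqrt{2V(x)}\le\frac{V(x)}2+\frac{H^2}4\chi(x).$$
By (1) and the choice of $k$, we have $H^2\chi/(4k)\le(a_1+a_2)/8$. Substituting into (3), we obtain
$$P^{k-1}a_c\le\frac1{2k}\sum_{j=0}^{k-1}P^ja_c+\frac{a_1+a_2}8+\frac H2\sum_{j=0}^{k-1}P^jb.\tag{4}$$

*Step 4: summing along the run.* Start the chain in the given initial state and fix $s\ge1$. Let
$$F_c=\sum_{t=0}^{s+k-2}\mathbb E\,a_c(X_t),\qquad F=F_1+F_2.$$
Thus $F$ is the expected number of moves in the first $s+k-1$ steps, and is finite. Evaluate (4) at $X_t$, take expectations, and sum over $0\le t<s$. Using (1), we get
$$F_c-\frac k4\le\frac{F_c}2+\frac F8+\frac{HkI}2.$$
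Adding these inequalities for $c=1,2$ gives $F\le2k+4HkI=16\Lambda H^2(1+2HI)$. This bound does not depend on $s$, and the lemma follows as $s\to\infty$. ∎

It remains to show that interference is rare in marriage games. Call a player *settled* if all his seats hold acceptable partners. The worst seat of an unsettled player is either empty or holds an unacceptable partner. Call a matching *calm* if only settled players have active deviations.

**Lemma 2.** *Every sequence of IS deviations contains at most $Q$ deviations by unsettled players.*

*Proof.* Call a pair *good* if its members find each other acceptable, and *bad* otherwise. Deviations create only good pairs. Let $D$ be the number of good pairs in the matching minus the number of bad pairs, so that $|D|\le Q/2$.

A settled deviator removes one pair and creates a good one, so $D$ does not decrease. An unsettled deviator either creates a good pair without removing any pair, or removes a bad pair. In both cases $D$ increases by at least one. ∎

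**Lemma 3.** *Suppose that, under a local rule, an active deviation of one side leads from a calm matching $\pi$ to a calm matching $\pi'$. Then the other side has the same active deviations in $\pi$ and $\pi'$, and the players who can make them have the same partners in both.*

*Proof.* By symmetry, let the deviator be a woman $w$. Since $\pi$ is calm, she is settled. So she replaces a partner $m'$ by a man $m$ who had an empty seat, and she has no empty seat before or afterwards. Hence the women with an empty seat are the same in $\pi$ and $\pi'$, and they have the same partners.

Given these women and their partners, the set of a man's deviations depends only on the quality of his worst seat, and it can only shrink when that seat improves. There are three kinds of men.

- Men other than $m$ and $m'$ keep their partners, and therefore their deviations.
- Man $m$ is unsettled in $\pi$, so he has no active deviation there. He fills an empty seat with an acceptable partner, so each of his deviations in $\pi'$ is also available in $\pi$.
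- Man $m'$ has an empty seat in $\pi'$, so he has no active deviation there. If he has an active deviation in $\pi$, then he is settled in $\pi$. His worst seat is then no better in $\pi'$, so that deviation is still available in $\pi'$.

Write $L=L_1(\pi)$ and $L'=L_1(\pi')$. The three cases show that $\sigma_1(L)$ and $\sigma_1(L')$ are both contained in $L\cap L'$. By (R1),
$$\sigma_1(L)=\sigma_1(L\cap L')=\sigma_1(L').$$
This common set contains no deviation of $m$ or $m'$, and all other men keep their partners. ∎

*Proof of Theorem 4.* Regard a matching as a set of pairs. Let $r_c(\pi,d)$ be the total weight of the active deviations of side $c$ that turn $\pi$ into $\pi\oplus d$. This defines a two-sided process whose terminal states are the IS matchings. By (R2), it has property 1 of Lemma 1.

For property 2, assign a value to each seat of each player $i$. The value is $-1$ if the seat holds an unacceptable partner, and $0$ if it is empty. If it holds an acceptable partner $j$, the value is the number of players whom $i$ strictly prefers to being alone and ranks no higher than $j$. These values lie in $[-1,\ell_i]$, and strictly better contents have larger values.

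A deviation of side $c$ changes exactly one seat on that side, and strictly improves it. So the total value of the seats of side $c$ increases by at least one. This total ranges over an interval of length at most $H$. Subtracting the midpoint gives $\Phi_c$.

Let $Z$ be the number of deviations performed from matchings that are not calm. In such a matching, some unsettled player has an active deviation. By (R2), he moves next with probability at least $1/(2\Lambda)$. Summing over all steps and using Lemma 2 gives $\mathbb EZ\le2\Lambda Q$.

The pairs that a deviation $(i,j)$ adds and removes are determined by $(i,j)$ and the partners of $i$. By Lemma 3 and (R2), a move between two calm matchings is therefore not interfering. A matching that is not calm is not terminal, so every move into it is followed by a move out of it. Hence there are at most $2Z$ interfering moves.

Lemma 1 with $I=4\Lambda Q$ now bounds the expected number of deviations by
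$$16\Lambda H^2(1+8\Lambda QH)\le144\,\Lambda^2QH^3.\qquad∎$$

**Corollary 1.** *In every marriage game with unit capacities, and from every initial matching, IS dynamics stop after $O(n^9)$ expected deviations under better response, best response and vacancy offers. They stop after $O(n^{11})$ expected deviations under the uniform rule. With capacities, the expected number is still polynomial in $n$ for all four rules.*

The bound $T$ of Theorem 4 holds from every matching. By Markov's inequality, applied repeatedly, the probability of more than $2jT$ deviations is at most $2^{-j}$ for every positive integer $j$.

Under mutual preferences every Nash deviation is an IS deviation, as Aziz observed [3]. This gives a contrast to Theorem 2.

**Corollary 2.** *In marriage games with mutual preferences, in particular with complete lists, Nash dynamics under each standard rule reach an NS matching from every initial matching within the bounds of Corollary 1.*

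| Game | Preferences | Deviations | Rule | Worst-case expected number |
|---|---|---|---|---|
| Marriage, capacities allowed | any | IS | local | $O(\Lambda^2QH^3)$ (Th. 4) |
| Marriage | mutual | Nash | standard | polynomial (Cor. 2) |
| Marriage | mutual | IS | standard | $\Omega(n^2)$ (Prop. 1) |
| Marriage | mutual | IS | non-local, bias $\kappa>1$ | $\kappa^{\Omega(n)}$ (Th. 1) |
| Marriage | any | Nash | standard | $2^{\Omega(n)}$ (Th. 2) |
| Roommate | mutual | IS | standard | $2^{\Omega(n)}$ (Th. 3) |

**Table 1.** Number of random individual deviations until stability. All lower bounds hold for processes that converge with probability one.

## 6 Conclusions

We studied how quickly uncoordinated players reach individual-based stability; Table 1 collects the results. In marriage games, both blocking pair dynamics and IS dynamics can cycle, and both converge almost surely when randomized. Their speeds differ sharply. The former can take exponential time, whereas the latter take expected polynomial time for all preferences, under every local rule with polynomially bounded weights.

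We do not expect the exponents in Corollary 1 to be optimal, and the gap to the quadratic lower bound remains open. It is also open how far Theorem 4 extends to players whose preferences over sets of partners are not given by a list and a capacity. Finally, Lemma 1 uses no property of matchings, and it may apply to other games in which each of two groups of players has its own potential function.
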